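# Active Learning Using Containers, with a Characterization for All Hereditary Binary Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard bounds for agnostic active learning multiply a disagreement coefficient by a dimension. For binary relations on $n$ items both factors are typically at least linear in $n$, so the bounds ask for every label. Ailon, Begleiter and Ezra avoided this product for rankings and for clusterings, and asked for which other problems it can be avoided.

We answer this question for all hereditary classes of binary relations. Call a pair *loose* if its label alone can be changed without leaving the class. We prove that three quantities obey the same growth bounds, up to polylogarithmic factors and a factor of $\varepsilon^{-2}$: the number of loose pairs, the query complexity of noiseless learning, and the query complexity of reaching $1+\varepsilon$ times the optimal error under adversarial labels. We obtain bounds for partial orders, ultrametrics and order types that are optimal up to logarithms for fixed $\varepsilon$. For $k$-ary relations the equivalence holds at growth rates $n^{k-1}$ and above. Below that threshold it fails already for $k=3$.

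The main tool applies to any concept class and distribution. It is an adaptive construction of smooth relative regret approximations whose cost is governed by an entropy integral, in place of the product of disagreement coefficient and dimension.

## 1. Introduction

An active learner pays for each label and may choose the next instance in light of earlier answers. In the agnostic setting nothing is assumed about the labels, and the learner competes with the error $\nu$ of the best hypothesis in a class $\mathcal C$. The standard guarantee is that error $(1+\varepsilon)\nu$ costs about $\theta d/\varepsilon^2$ labels, where $\theta$ is the disagreement coefficient and $d$ is the VC dimension (Balcan et al., 2006; Hanneke, 2007; Dasgupta et al., 2007).

Ailon, Begleiter and Ezra (2012) observed that this guarantee is vacuous for ranking or clustering $n$ items from pairwise labels, since $\theta$ and $d$ both have order $n$. Following work of Ailon (2012), they introduced *smooth relative regret approximations* (SRRAs) and solved both problems with a nearly linear number of labels. Each problem needed its own sampling scheme and counting argument. They asked which other problems admit such savings, and whether their factor $\varepsilon^{-3}$ could be lowered to $\varepsilon^{-2}$.

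There is an obvious obstacle to saving labels. Suppose a relation in the class has $s$ *loose* pairs, each of which can be relabeled on its own without leaving the class. Then $\Omega(s)$ queries are needed even without noise. Our main result is that, for hereditary classes of binary relations, this is the only obstacle. If no restriction of the class to $m$ items has a member with more than $\sigma m$ loose pairs, and the label alphabet is fixed, then
$$O(\varepsilon^{-2}\sigma n\log^4 n)$$
queries give error at most $(1+\varepsilon)\nu$ for every labeling. In particular, the mere existence of a near-linear noiseless learner for a hereditary class implies a near-linear agnostic one. Rankings and clusterings are special cases, now with the factor $\varepsilon^{-2}$.

The proof rests on a label complexity bound for arbitrary classes. Fix a pivotal hypothesis $h$, and consider the sets on which nearby hypotheses differ from it. The disagreement coefficient measures how large a *single* set must be to contain all of them. The dimension counts them when each is its own container. We use the whole tradeoff between the size of the containers and their number. The sampler passes from few large containers to many small ones, guided by the mistakes of $h$ that it finds. Its cost is the square of the area under an entropy curve. Bounding that area by a rectangle gives back the classical product. For relations the curve lies under a hyperbola, and the area is much smaller.

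Several general results have improved on the standard guarantee. Zhang and Chaudhuri (2014) replace $\theta$ by a smaller coefficient, which still multiplies $d$. Hanneke and Yang (2015) bound the minimax label complexity through the star number. Hanneke (2025) obtains the optimal leading term, with an additional term involving the star number and $d$. Price and Zhou (2023) reach error $O(\nu)$ with a factor $\log|\mathcal C|$ more labels than an optimal learner. Section 4.2 explains why the star number and competitive bounds are quadratic already for rankings. Katz-Samuels et al. (2021) give an instance-dependent bound through the Gaussian width of an optimized design. We know of no evaluation of it for general classes of relations.

Closest in spirit is the theorem of Brakensiek and Guruswami (2025) that the non-redundancy of a code, an obvious obstacle to sparsifying it, is the only obstacle. Their parameter, like the star number, ranges over arbitrary sets of *instances* and is quadratic for rankings. Ours ranges only over sets of *items*.

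We also borrow several techniques. Containers and fingerprints come from extremal combinatorics (Balogh et al., 2015; Saxton and Thomason, 2015). Our integral is a one-sided form of the bracketing entropy integral (Ossiander, 1987), taken over scales above the radius of the ball. Weight doubling follows Clarkson (1995). Controlling variance with a mixture of hypotheses follows Agarwal et al. (2014) and Huang et al. (2015), and Hanneke (2025) also isolates regions of error adaptively.

Section 2 gives definitions, and Section 3 proves the general bound. Section 4 proves the characterization for relations, and Section 5 applies it to specific classes. Section 6 shows that the adaptivity of the sampler and the restriction on arity are both needed. Section 7 lists open questions. All results concern label complexity. The learner enumerates the class and is not computationally efficient.

## 2. Definitions and Notation

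Let $\mathcal X$ be an instance space, $\mathcal Y$ a finite label alphabet, and $(X,Y)$ a random labeled instance. The marginal $P$ of $X$ is known. A query at $x$ returns an independent draw of $Y$ given $X=x$. This includes the pool setting, in which an adversary fixes one label for each instance in advance.

The class $\mathcal C$ is a finite set of at least two functions from $\mathcal X$ to $\mathcal Y$. Write
$$\operatorname{err}(h)=\Pr[h(X)\ne Y],\qquad \operatorname{dist}(h,g)=P(h\ne g).$$
Let $h^*\in\mathcal C$ attain the least error $\nu$. The ball $B(h,r)$ consists of the $g\in\mathcal C$ with $\operatorname{dist}(h,g)\le r$. When a pivot $h$ is fixed, we write
$$D_g=\{x: g(x)\ne h(x)\}.$$
Throughout, $0<\varepsilon\le1$ and $0<\delta\le 1/2$.

### 2.1 The Disagreement Coefficient and SRRAs

Let $\operatorname{DIS}(B(h,r))$ be the union of the sets $D_g$ over $g\in B(h,r)$. The uniform disagreement coefficient $\theta$ is the least number $\theta\ge1$ such that $P(\operatorname{DIS}(B(h,r)))\le\theta r$ for all $h\in\mathcal C$ and $r>0$. The relative regret is $\operatorname{reg}_h(g)=\operatorname{err}(g)-\operatorname{err}(h)$.

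**Definition 1 (Ailon et al., 2012).** A function $f:\mathcal C\to\mathbb R$ is an *$(\varepsilon,\mu)$-SRRA* with respect to $h$ if
$$|f(g)-\operatorname{reg}_h(g)|\le\varepsilon(\operatorname{dist}(h,g)+\mu)\qquad\text{for every }g\in\mathcal C.$$

### 2.2 Containers

**Definition 2.** A family $\mathcal K$ of subsets of $\mathcal X$ is a *family of containers* for $B(h,r)$ if every $D_g$ with $g\in B(h,r)$ lies in some member of $\mathcal K$. For $\Delta\ge r$, let $\mathcal N(h,r,\Delta)$ be the least size of such a family whose members have measure at most $\Delta$. Define
$$J(h,r)=\int_1^\infty\sqrt{\ln\mathcal N(h,r,u^2r)}\,du,\qquad \Gamma=\ln|\mathcal C|+\sup_{h,r}J(h,r)^2.$$

We always have $\mathcal N\le|\mathcal C|$, and $\mathcal N=1$ exactly when $\Delta\ge P(\operatorname{DIS}(B(h,r)))$. Hence
$$(\sqrt\theta-1)\sqrt{\ln 2}\le\sup_{h,r} J(h,r)\le(\sqrt\theta-1)\sqrt{\ln|\mathcal C|},$$
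which gives
$$\max\{\theta/3,\ \ln|\mathcal C|\}\le\Gamma\le\theta\ln|\mathcal C|.\tag{1}$$

## 3. Small Container Entropy Implies Efficient SRRAs

The next theorem replaces the right side of (1) by $\Gamma$.

**Theorem 3.** Let $h\in\mathcal C$ and $r>0$, and write $\beta=\operatorname{err}(h)$. Without knowing $\beta$, Algorithm 1 makes
$$O\big(\varepsilon^{-2}(\Gamma+\theta\ln(1/\delta))\big)$$
queries and returns a function $f$ with $f(h)=0$. With probability at least $1-\delta$, every $g\in B(h,r)$ satisfies
$$-\varepsilon\sqrt{r(r+\beta)}\le f(g)-\operatorname{reg}_h(g)\le\varepsilon(r+\beta).\tag{2}$$

For any positive $\mu\ge\beta$ this yields a $(2\varepsilon,\mu)$-SRRA. Run the algorithm at the radii $\mu,2\mu,4\mu,\dots$, stopping at the first that is at least $1$, and answer each $g$ from the smallest ball containing it.

### 3.1 The Construction

Write $B=B(h,r)$. Let $L\ge0$ be the least integer with $4^Lr\ge P(\operatorname{DIS}(B))$, so that $4^L\le4\theta$. Put $\Delta_j=4^{L-j}r$ for $0\le j\le L$. For $1\le j\le L$, let $\mathcal K_j$ be a smallest family of containers of measure at most $\Delta_j$. Set
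$$H_j=\ln\frac{2^{j+2}|\mathcal K_j|}{\delta},\qquad a_j=\sqrt{\frac{\Delta_{j-1}H_j}{r}},\qquad a=\sum_{j=1}^L a_j,$$
$$H=\ln\frac{8|\mathcal C|}{\delta},\qquad \tau=\frac\varepsilon8,\qquad T=\left\lceil\frac{2a^2+4H}{\tau^2}\right\rceil.$$

Let $q\ge0$ satisfy $\int q\,dP\le1$. To *sample from $q$* is to draw a point from the measure $q\,dP$ and query it, doing nothing with the remaining probability. The result $(x,y)$ is a *mistake* if $y\ne h(x)$.

> **Algorithm 1: Sampling through containers**
>
> Give weight $1$ to each member of each $\mathcal K_j$, separately for each $j$, and to each $g\in B$. For $t=1,\dots,T$:
>
> 1. Let $c_j(x)$ be the fraction of the weight of $\mathcal K_j$ on containers that contain $x$. Let $c(x)$ be the fraction of the weight of $B$ on hypotheses $g$ with $x\in D_g$. Define
> $$A_0=\operatorname{DIS}(B),\qquad A_j=\{x\in A_{j-1}:c_j(x)>\tau\},\qquad X_j=A_{j-1}\setminus A_j.$$
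> These functions and sets stay fixed for the rest of the round.
>
> 2. *Search.* Sample from the function equal to $q_j=\tau a_j/(a\Delta_{j-1})$ on each $X_j$ and to $0$ elsewhere. On a mistake at $x\in X_j$, double the weight of every member of $\mathcal K_j$ that contains $x$.
>
> 3. *Estimate.* Sample from $q'=\mathbf 1_{A_L}\cdot(\tau+c)/(2r)$. On a mistake $(x,y)$, for every $g\in B$ with $x\in D_g$, set
> $$Z_t(g)=\frac{1+\mathbf 1[g(x)=y]}{q'(x)}$$
> and multiply the weight of $g$ by $1+\tau^2/(\tau+c(x))^2$. In all other cases $Z_t(g)=0$.
>
> Return $f(g)=\operatorname{dist}(h,g)-T^{-1}\sum_tZ_t(g)$.

Both sampling steps are well defined. Since $\int c_j\,dP\le\Delta_j$, Markov's inequality gives $P(A_j)\le\Delta_j/\tau$, and this bound also holds for $j=0$. So the search function integrates to at most $\sum_j a_j/a=1$. (When $L=0$ there is no search.) Also,
$$\int q'\,dP\le\frac{\tau P(A_L)+\int c\,dP}{2r}\le1.$$

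### 3.2 The Analysis

We use the following standard form of the multiplicative weights bound.

**Lemma 4.** Suppose $m$ weights start at $1$, and in round $t$ weight $i$ is multiplied by $1+z_t(i)$, where $z_t(i)\in[0,1]$ is random. Let $\bar z_t(i)$ be its expectation given the earlier rounds. Let $b_t$ be the average of the $\bar z_t(i)$ under the normalized weights at the start of round $t$. With probability at least $1-\delta$, for every $i$,
$$\sum_{t\le T}\bar z_t(i)\le2\sum_{t\le T}b_t+4\ln(2m/\delta).$$

**Proof.** Let $w_t(i)$ be the weights after round $t$, and let $W_t$ be their sum. The conditional expectation of $W_t$ is $(1+b_t)W_{t-1}$. Thus $W_t\exp(-\sum_{s\le t}b_s)$ is a supermartingale starting at $m$. Since $1/(1+z)\le1-z/2$ on $[0,1]$, each
$$w_t(i)^{-1}\exp\Big(\tfrac12\sum_{s\le t}\bar z_s(i)\Big)$$
is a supermartingale starting at $1$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ all $m+1$ of these are at most $2m/\delta$ at time $T$. Multiply the first by the one for index $i$, use $W_T\ge w_T(i)$, and take logarithms. ∎

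**Proof of Theorem 3.** Define a measure by $\rho(A)=\Pr[X\in A,\ Y\ne h(X)]$. Its total mass is $\beta$. Sampling from $q$ produces a mistake in $A$ with probability $\int_Aq\,d\rho$. A superscript $t$ denotes the value of a quantity in round $t$.

*Step 1: few relevant mistakes lie outside $A_L$.* Apply Lemma 4 to $\mathcal K_j$, with failure probability $2^{-j-1}\delta$. Here
$$\bar z_t(K)=q_j\,\rho(K\cap X_j^t),\qquad b_t=q_j\int_{X_j^t}c_j^t\,d\rho\le q_j\tau\rho(X_j^t),$$
because $c_j^t\le\tau$ on $X_j^t$. So with probability at least $1-\delta/2$, for all $j$ and all $K\in\mathcal K_j$,
$$\sum_t\rho(K\cap X_j^t)\le2\tau\sum_t\rho(X_j^t)+\frac{4H_j}{q_j}=2\tau\sum_t\rho(X_j^t)+\frac{4ra\,a_j}{\tau}.$$

Given $g\in B$, apply this at each level $j$ to a container of $D_g$, and sum over $j$. The sets $X_j^t$ partition $A_0\setminus A_L^t$, and $D_g\subseteq A_0$. Therefore
$$\sum_t\rho(D_g\setminus A_L^t)\le2\tau T\beta+\frac{4ra^2}{\tau}\le2\tau T(r+\beta).\tag{3}$$

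*Step 2: the variance is small.* Put
$$v_t(g)=\int_{D_g\cap A_L^t}\frac{d\rho}{\tau+c^t}.$$
Apply Lemma 4 to the weights on $B$, with failure probability $\delta/4$. Now
$$\bar z_t(g)=\frac{\tau^2}{2r}v_t(g),\qquad b_t=\frac{\tau^2}{2r}\int_{A_L^t}\frac{c^t}{\tau+c^t}\,d\rho\le\frac{\tau^2\beta}{2r}.$$
Hence, for all $g\in B$,
$$\sum_tv_t(g)\le2T\beta+\frac{8rH}{\tau^2}\le2T(r+\beta).\tag{4}$$

*Step 3: concentration.* We have $0\le Z_t(g)\le b:=4r/\tau$. The conditional second moment of $Z_t(g)$ is at most
$$4\int_{D_g\cap A_L^t}\frac{d\rho}{q'}=8rv_t(g).$$
When (4) holds, the conditional variances therefore sum to at most $\mathsf V:=16Tr(r+\beta)$.

Freedman's (1975) inequality concerns a sum of martingale differences bounded by $b$ in absolute value. The probability that the sum is at least $s$ in absolute value, while the conditional variances total at most $\mathsf V$, is at most $2\exp(-s^2/(2\mathsf V+2bs))$.

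Take $s=4\tau T\sqrt{r(r+\beta)}$. Then $bs\le\mathsf V$, so the bound is at most $2\exp(-\tau^2T/4)\le2\exp(-H)$. Let $\bar Z_t(g)$ be the conditional mean of $Z_t(g)$. Outside a further event of probability $\delta/4$, all $g\in B$ satisfy
$$\Big|\frac1T\sum_t\big(Z_t(g)-\bar Z_t(g)\big)\Big|\le4\tau\sqrt{r(r+\beta)}.\tag{5}$$

*Step 4: the error of $f$.* Let
$$\phi_g(x,y)=\mathbf 1[x\in D_g,\ y\ne h(x)]\,\big(1+\mathbf 1[g(x)=y]\big).$$
Checking cases gives $\mathbf 1[g(x)\ne y]-\mathbf 1[h(x)\ne y]=\mathbf 1[x\in D_g]-\phi_g(x,y)$. Thus
$$f(g)-\operatorname{reg}_h(g)=\mathbb E\,\phi_g(X,Y)-\frac1T\sum_tZ_t(g).$$
The mean $\bar Z_t(g)$ is the contribution of $A_L^t$ to $\mathbb E\,\phi_g(X,Y)$, so
$$0\le\mathbb E\,\phi_g(X,Y)-\bar Z_t(g)\le2\rho(D_g\setminus A_L^t).$$
By (3) and (5), $f(g)-\operatorname{reg}_h(g)$ lies between $-4\tau\sqrt{r(r+\beta)}$ and $8\tau(r+\beta)$. This proves (2). Also $f(h)=0$, since $D_h$ is empty.

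*Step 5: the number of queries.* There are at most $2T$ queries. We have
$$a_j\le2^{L-j+1}\Big(\sqrt{\ln|\mathcal K_j|}+\sqrt{j+2}+\sqrt{\ln(1/\delta)}\Big).$$
For $i=L-j\ge1$, monotonicity of $\mathcal N$ in $\Delta$ gives
$$2^{i-1}\sqrt{\ln|\mathcal K_j|}\le\int_{2^{i-1}}^{2^i}\sqrt{\ln\mathcal N(h,r,u^2r)}\,du.$$
For $j=L$ use $|\mathcal K_L|\le|\mathcal C|$. Since $2^L\le2\sqrt\theta$, we obtain
$$a\le4J(h,r)+2\sqrt{\ln|\mathcal C|}+O\big(\sqrt{\theta\ln(1/\delta)}\big).$$
The bound on $T$ follows. ∎

### 3.3 The Learner

As in Ailon et al. (2012), we repeatedly replace the pivot by the minimizer of $f$. The lower bound in (2) lets us keep shrinking the radius without knowing $\nu$.

**Corollary 5.** Let $0<\mu\le1$ and $I=1+\lceil\log_2(1/\mu)\rceil$. There is a learner that makes
$$O\big(\varepsilon^{-2}I\,(\Gamma+\theta\ln(I/\delta))\big)$$
queries and, with probability at least $1-\delta$, returns a member of $\mathcal C$ with error at most $\nu+\varepsilon\max\{\nu,\mu\}$.

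**Proof.** Put $\eta=\varepsilon/49$ and start from any $h_0\in\mathcal C$. In phase $i=0,\dots,I-1$, run Algorithm 1 with pivot $h_i$, radius $r_i=2^{-i}$, accuracy $\eta$ and failure probability $\delta/I$. Let $h_{i+1}$ minimize the resulting $f$ over $B(h_i,r_i)$. Return $h_I$.

Assume that (2) holds in every phase, and write $\beta_i=\operatorname{err}(h_i)$. Since $f(h_{i+1})\le f(h_i)=0$, we always have
$$\beta_{i+1}\le\beta_i+\eta\sqrt{r_i(r_i+\beta_i)}.\tag{6}$$

Call phase $i$ *sound* if $\beta_i\le r_i$ and $h^*\in B(h_i,r_i)$. Phase $0$ is sound. In a sound phase $f(h_{i+1})\le f(h^*)$, so
$$\beta_{i+1}\le\nu+4\eta r_i.\tag{7}$$
If also $\nu\le r_i/8$, then $\operatorname{dist}(h_{i+1},h^*)\le\beta_{i+1}+\nu\le r_i/2$, and the next phase is sound.

If the last phase is sound, (7) gives error at most $\nu+4\eta\mu$. Otherwise some sound phase $m$ is followed by an unsound one. Then $r_m<8\nu$, and $\beta_{m+1}\le(1+32\eta)\nu$. As long as $\beta_i\le2\nu$, the increments in (6) for $i>m$ sum to at most
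$$\eta\sqrt{6\nu}\sum_{l\ge0}\sqrt{4\nu\,2^{-l}}<17\eta\nu.$$
By induction, $\beta_i\le(1+49\eta)\nu\le2\nu$ for all $i>m$. ∎

**Remark 6.** Only radii $r\ge\mu/2$ are used, so the suprema defining $\theta$ and $\Gamma$ may be restricted to them. An infinite VC class can first be replaced by a finite $\varepsilon\mu$-cover, which raises $\nu$ by at most $\varepsilon\mu$.

## 4. Application #1: Arbitrary Classes of Relations

### 4.1 Problem Definition

Fix an arity $k\ge2$. From now on, implied constants may depend on $k$. Let $V=\{1,\dots,n\}$ be a set of items. The instances are the $N=\binom nk$ subsets of $V$ of size $k$, which we call *tuples*, and $P$ is uniform. A hypothesis assigns a label in $\mathcal Y$ to each tuple. Directed relations are included, because a label can describe the structure on a tuple whose items are listed in increasing order. The labeling $Y$ is arbitrary and fixed in advance.

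For $S\subseteq V$, let $\mathcal C|_S$ be the class of restrictions to the tuples inside $S$. We consider two worst-case query complexities, both for randomized learners that succeed with probability at least $2/3$.

- $Q_{\rm ex}(\mathcal C)$ is the cost of identifying $Y$, given that $Y\in\mathcal C$.
- $Q_\varepsilon(\mathcal C)$ is the cost of finding a member of $\mathcal C$ with error at most $(1+\varepsilon)\nu$, for arbitrary $Y$.

The case $\nu=0$ shows that $Q_{\rm ex}\le Q_\varepsilon$.

**Definition 7.** A tuple $x\subseteq S$ is *loose for $g$ on $S$* if some $g'\in\mathcal C$ differs from $g$ at $x$ and agrees with $g$ on every other tuple inside $S$. Let $\lambda(g,S)$ count these tuples. The *looseness* of $\mathcal C$ is
$$\sigma=\max_{g\in\mathcal C,\ |S|\ge k}\ \lambda(g,S)\Big/\binom{|S|}{k-1}.$$

For $k=2$, this is the largest number of loose pairs per item. For $k=1$, the same formula would give the star number.

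**Theorem 8.** Every class of $k$-ary relations on $n$ items has a learner that makes
$$O\big(\varepsilon^{-2}\sigma n^{k-1}\log^3n\,\log(n|\mathcal Y|)\big)$$
queries and, for every labeling, returns a member of the class with error at most $(1+\varepsilon)\nu$ with probability at least $1-n^{-2}$.

Conversely, $Q_{\rm ex}(\mathcal C|_S)\ge\lambda(g,S)/3$ for all $g$ and $S$. In particular, some restriction $\mathcal C|_S$ needs $\frac\sigma3\binom{|S|}{k-1}$ queries even without noise.

### 4.2 Why Earlier General Bounds Do Not Suffice

Consider rankings. A loose pair must be consecutive in the order on $S$, so $\sigma<1$. On the other hand, $\theta=\Omega(n)$ and $d=n-1$ (see Ailon et al., 2012), so $\theta d$ is quadratic. The guarantee of Price and Zhou (2023) multiplies the optimal query complexity by $\log n!$, so it is at least quadratic when $\nu$ is small.

The star number $\mathfrak s$ is at least $\lfloor n/2\rfloor^2$. To see this, take all pairs with one item in each half of a ranking. Any one of them can be reversed alone among these pairs, by moving its two items to the middle and exchanging them. The additional term $\widetilde O(d\min\{\mathfrak s,1/\mu\})$ of Hanneke (2025), for excess error $\mu$, is therefore at least quadratic once $\mu\le1/n$.

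### 4.3 Containers for Relations

Put $M=\sigma\binom n{k-1}$. Two hypotheses differ on some tuple $x$, which is then loose on $S=x$. Also $\lambda(g,S)\le\binom{|S|}k$. Hence $1/k\le\sigma\le(n-k+1)/k$, which implies
$$\max\{1,N/n\}\le M\le N.$$

A *$p$-random* set contains each item independently with probability $p$. We use $\sigma$ only through the next lemma, a sampling argument in the style of Clarkson and Shor (1989).

**Lemma 9.** Let $g\in\mathcal C$ and $0<p\le1$, and let $W$ be $p$-random. Then
$$\sum_x\Pr[x\text{ is loose for }g\text{ on }W\cup x]\le M/p.$$

**Proof.** The event for $x$ depends only on $W\setminus x$. It is independent of the event $x\subseteq W$, which has probability $p^k$. The sum therefore equals
$$p^{-k}\,\mathbb E\,\lambda(g,W)\le p^{-k}\sigma\,\mathbb E\binom{|W|}{k-1}=p^{-k}\sigma\,p^{k-1}\binom n{k-1}=\frac Mp.\qquad∎$$

We first treat noiseless labels. For rankings, the following procedure is randomized quicksort. Inferring most labels from a random subset also underlies the work of Kane et al. (2017).

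**Lemma 10.** Any $g\in\mathcal C$ can be identified with at most $kM(1+\ln n)$ queries in expectation. Consequently,
$$\ln|\mathcal C|\le kM(1+\ln n)\ln|\mathcal Y|.$$

**Proof.** Give the items independent uniform times in $[0,1]$. The time of a tuple is the least time of its items. Process the tuples by increasing time, breaking ties by a fixed rule.

Suppose $x$ has time $p$, and let $W$ be the set of items with time less than $p$. Every other tuple inside $W\cup x$ meets $W$, so its label is already known. If all hypotheses consistent with those labels agree at $x$, infer the label of $x$. Otherwise query it. A query is made exactly when $x$ is loose for $g$ on $W\cup x$.

The time of $x$ has density at most $k$. Given that this time is $p$, the set $W$ is a $p$-random subset of $V\setminus x$. By Lemma 9, the expected number of queries is at most
$$k\int_0^1\min\{N,M/p\}\,dp\le k(N/n+M\ln n)\le kM(1+\ln n).$$

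Some choice of the times achieves this bound on average over a uniform $g\in\mathcal C$. That choice gives a $|\mathcal Y|$-ary decision tree identifying $g$. The average depth of such a tree is at least $\log_{|\mathcal Y|}|\mathcal C|$. ∎

The next lemma places the entropy curve under a hyperbola.

**Lemma 11.** We have $\theta\le4M$. Moreover, with $\ell=\ln(N|\mathcal Y|)$, for all $h$, $r$ and $u\ge\sqrt2$,
$$\ln\mathcal N(h,r,u^2r)\le\frac{36kM\ell}{u^2}.$$

**Proof.** Let $R=\lfloor rN\rfloor$, so that $|D_g|\le R$ for all $g\in B=B(h,r)$. We may assume $R\ge1$, since otherwise $B=\{h\}$.

*The disagreement region.* Let $x\in D_g$ with $g\in B$. From each other tuple of $D_g$, choose an item outside $x$. A $1/(2R)$-random set $W$ avoids all the chosen items with probability at least $1/2$. In that case $g$ witnesses that $x$ is loose for $h$ on $W\cup x$. Lemma 9 gives $|\operatorname{DIS}(B)|/2\le2MR$, so $\theta\le4M$. In particular, one container suffices when $u^2\ge4M$.

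*Fingerprints.* Now let $2\le u^2<4M$, and set
$$p=\min\Big\{1,\ \frac{4M}{(u^2-1)R}\Big\}.$$
For $g\in B$ and $W\subseteq V$, define
$$F(g,W)=\{(x,g(x)):x\in D_g,\ x\cap W\ne\emptyset\},$$
$$U(g,W)=\{x: x\cap W=\emptyset,\ x\text{ is loose for }g\text{ on }W\cup x\}.$$
We call $F(g,W)$ the fingerprint of $g$. Say that $W$ is *good* for $g$ if
$$|F(g,W)|\le4kpR\qquad\text{and}\qquad|U(g,W)|\le4M/p.$$

For a $p$-random $W$, the two expected sizes are at most $kpR$ and $M/p$, the second by Lemma 9. So $W$ is good for any given $g$ with probability at least $1/2$. We can therefore repeatedly choose a set that is good for at least half of the hypotheses not yet served. This produces a list of at most $1+\log_2|\mathcal C|\le N|\mathcal Y|$ sets, including a good one for every $g\in B$.

*The containers.* For each listed $W$, group the hypotheses for which $W$ is good by their fingerprints. Choose a representative $g_0$ of each group, and form the set
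$$K=D_{g_0}\cup U(g_0,W).$$

Let $g$ belong to the group of $g_0$. The two hypotheses agree on every tuple meeting $W$. If $x\in D_g\setminus D_{g_0}$, then they differ at $x$, so $x$ is disjoint from $W$. All other tuples inside $W\cup x$ meet $W$. Thus $g$ witnesses that $x\in U(g_0,W)$. This proves $D_g\subseteq K$.

If $p<1$, then $|K|\le R+4M/p=u^2R$. If $p=1$, then $W=V$ and $U(g_0,W)$ is empty. In both cases $P(K)\le u^2r$.

*Counting.* A fingerprint of a hypothesis for which $W$ is good has at most
$$t=\lfloor4kpR\rfloor\le\frac{16kM}{u^2-1}\le\frac{32kM}{u^2}$$
entries. Padding with entries of the form $(x,h(x))$ shows that there are at most $(N|\mathcal Y|)^t$ such fingerprints. The logarithm of the number of containers is therefore at most $(1+t)\ell$. Since $1<4M/u^2$, this is at most $36kM\ell/u^2$. ∎

**Proof of Theorem 8.** For $u\le\sqrt2$ use $\mathcal N\le|\mathcal C|$, and for larger $u$ use Lemma 11. This gives
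$$J(h,r)\le\sqrt{\ln|\mathcal C|}+6\sqrt{kM\ell}\int_{\sqrt2}^{2\sqrt M}\frac{du}u=\sqrt{\ln|\mathcal C|}+3\sqrt{kM\ell}\,\ln(2M).$$
By Lemma 10, $\Gamma=O(M\ell\log^2n)$.

Apply Corollary 5 with $\mu=1/(2N)$ and $\delta=n^{-2}$. It makes $O(\varepsilon^{-2}M\ell\log^3n)$ queries. If $\nu>0$, then $\nu\ge\mu$, and the error is at most $(1+\varepsilon)\nu$. If $\nu=0$, the error is less than $1/N$ and hence is zero.

For the converse, let $x$ be loose for $g$ on $S$, with witness $g'$. A learner for $\mathcal C|_S$ behaves identically on $g|_S$ and $g'|_S$ unless it queries $x$. To succeed on both with probability $2/3$, it must query $x$ with probability at least $1/3$ on input $g|_S$. Summing over the loose tuples gives the bound. ∎

### 4.4 The Characterization

A *hereditary family* is a sequence of classes $\mathcal C_n$ on $\{1,\dots,n\}$, over one finite alphabet, with the following property. Restricting a member of $\mathcal C_n$ to any $m\ge k$ items, renumbered in increasing order, gives a member of $\mathcal C_m$. Every family defined by forbidden induced substructures is hereditary.

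Let $s(n)$ be the largest number of loose tuples of a member of $\mathcal C_n$ on its whole item set. Below, $\widetilde O$ hides powers of $\log n$.

**Corollary 12.** Let $(\mathcal C_n)$ be a hereditary family of $k$-ary relations. Let $G$ be a positive function with $G(n)/n^{k-1}$ nondecreasing. The following are equivalent.

1. $s(n)=\widetilde O(G(n))$.
2. $Q_{\rm ex}(\mathcal C_n)=\widetilde O(G(n))$.
3. $Q_\varepsilon(\mathcal C_n)=\widetilde O(\varepsilon^{-2}G(n))$, uniformly in $\varepsilon$.

**Proof.** The inequalities $s(n)/3\le Q_{\rm ex}(\mathcal C_n)\le Q_1(\mathcal C_n)$ show that the third statement implies the second, and the second implies the first. By heredity, $\lambda(g,S)\le s(|S|)$. The first statement therefore gives
$$\sigma(\mathcal C_n)\le\max_{k\le m\le n}s(m)\Big/\binom m{k-1}=\widetilde O\big(G(n)/n^{k-1}\big).$$
Theorem 8 then gives the third statement. ∎

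For $k=2$ the corollary covers every exponent from $1$ to $2$. Sublinear rates do not arise in nontrivial symmetric problems. Indeed, suppose $\mathcal C_n$ is closed under renaming items, and exchanging two items $u,v$ changes some member. Rename that member at random. Untouched items are exchangeable, so $n/20$ queries miss both $u$ and $v$ with probability at least $4/5$. Conditioned on this, the learner errs with probability at least $1/2$.

In every arity, we can also say exactly when active learning saves more than a constant factor. The argument parallels one of Carbonnel (2022) for constraint satisfaction.

**Corollary 13.** For every hereditary family of $k$-ary relations, exactly one of the following holds.

- $Q_{\rm ex}(\mathcal C_n)\ge\lfloor n/k\rfloor^k/3$ for all $n\ge k$.
- $Q_\varepsilon(\mathcal C_n)=O(\varepsilon^{-2}n^{k-c})$ for some $c>0$.

**Proof.** Suppose that for every $t$, the loose tuples of some member contain a complete $k$-partite hypergraph with parts of size $t$. Take $t=n$, and restrict to $n$ items spread evenly among the parts. Loose tuples remain loose under restriction, so $s(n)\ge\lfloor n/k\rfloor^k$.

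Otherwise, for some $t\ge2$ this hypergraph never occurs. Erdős (1964) proved that a $k$-uniform hypergraph on $n$ vertices avoiding it has $O(n^{k-t^{1-k}})$ edges. Apply Corollary 12, and take any positive $c<t^{1-k}$. ∎

## 5. Application #2: Orders, Hierarchies and Point Configurations

To use Theorem 8, one only has to count loose tuples. Passing to a subclass cannot increase $\sigma$, so each upper bound below also holds for every subclass.

### 5.1 Transitive Relations of Bounded Width

A preorder is a reflexive and transitive relation. Its width is the largest size of a set of pairwise incomparable items. The label of $\{u,v\}$ records which of $u\preceq v$ and $v\preceq u$ hold. Preorders of width at most $w$ include rankings, rankings with ties, clusterings into at most $w$ parts, and partial orders of width at most $w$. Daskalakis et al. (2011) studied noiseless learning of the last class.

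**Corollary 14.** Every class of preorders of width at most $w$ has $Q_\varepsilon=O(\varepsilon^{-2}wn\log^4n)$. For all partial orders of width at most $w$, where $2\le w\le n$, $\Omega(wn)$ queries are necessary.

**Proof.** Fix $g$ and $S$. Each loose pair can be ordered as $(u,v)$ so that $u\preceq v$ holds in exactly one of $g$ and its witness. Fix $u$, and consider the two cases.

Suppose the relation holds in $g$, and let $v,v'$ be two such partners of $u$. If $v'\preceq v$ in $g$, then $u\preceq v'\preceq v$ also holds in the witness for $\{u,v\}$, a contradiction. So these partners are pairwise incomparable in $g$.

Suppose the relation holds only in the witness, and let $v,v'$ be two such partners. If $v\preceq v'$ in $g$, then the witness for $\{u,v\}$ has $u\preceq v'$. Hence so does $g$, a contradiction. These partners are also pairwise incomparable.

Thus $\sigma\le2w$. For the lower bound, stack antichains of size $w$, with possibly one smaller antichain. Every pair within an antichain is loose. ∎

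For comparison, Ailon et al. (2012) obtained $\widetilde O(\varepsilon^{-3}n)$ for rankings and $\widetilde O(n\max\{\varepsilon^{-2}w^3,\varepsilon^{-3}w^2\})$ for clusterings into $w$ parts.

### 5.2 Hierarchical Clustering from Distances

Consider ultrametrics with positive distances in $\{1,\dots,n\}$ whose dendrograms have at most $b$ children per node, where $2\le b\le n$. Equivalently, no $b+1$ items are mutually equidistant. The label of a pair is its distance, and the error counts wrong distances. Noiseless reconstruction of trees from distance queries was studied by Hein (1989).

**Corollary 15.** This class has $Q_\varepsilon=O(\varepsilon^{-2}bn\log^4n)$ and $Q_{\rm ex}=\Omega(bn)$.

**Proof.** In an ultrametric $g$, if $g(u,z)\ne g(v,z)$, then $g(u,v)$ is the larger of the two. So a loose pair $\{u,v\}$ satisfies $g(u,z)=g(v,z)$ for every other $z\in S$. It follows that $u$ and all its loose partners are mutually equidistant. Hence $\sigma\le(b-1)/2$.

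For the lower bound, divide the items into groups numbered $1,2,\dots$, each of size $b$ except possibly the last. Use distance $2$ within a group, and distance $1+\max\{i,j\}$ between groups $i$ and $j$. Any one distance within a group can be lowered to $1$. ∎

### 5.3 Order Types

Let $k\ge3$. A configuration of $n$ points in general position in $\mathbb R^{k-1}$ labels each tuple by the orientation of its simplex. Let $\mathcal C$ be the class of these labelings.

**Corollary 16.** This class has $Q_\varepsilon=O(\varepsilon^{-2}n^{k-1}\log^4n)$ and $Q_{\rm ex}=\Omega(n^{k-1})$.

**Proof.** Fix a set $S$ of $m$ points and a subset $F$ of size $k-2$. The hyperplanes through $F$ and one further point of $S$ are cyclically ordered. Write $[uv]$ for the determinant of the homogeneous coordinates of $F,u,v$. Every configuration satisfies
$$[uv][yz]=[uy][vz]-[uz][vy].$$

If $u,v$ are not consecutive in the cyclic order, choose $y,z$ that separate them. Then $[uy][vz]$ and $[uz][vy]$ have opposite signs. The other five orientations thus force the sign of $[uv]$, and $F\cup\{u,v\}$ is not loose. So at most $m-k+2$ loose tuples contain $F$, and
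$$\lambda(g,S)\le\binom m{k-2}(m-k+2)\Big/\binom k2=\frac2k\binom m{k-1}.$$

For the lower bound, Erickson and Seidel (1995) construct configurations in general position with $\Omega(n^{k-1})$ simplices, each of which can be flattened without changing any other orientation. A further small perturbation reverses the flattened simplex, so these tuples are loose. ∎

## 6. Additional Results and Limitations

### 6.1 The Sampler Must Adapt

The constructions of Ailon et al. (2012) choose their queries from the pivot alone, and they work for every labeling. Algorithm 1 adapts to the labels, and its accuracy depends on the error of the pivot. Both differences are necessary.

**Proposition 17.** There is a hereditary binary family with $\sigma\le2$, and a pivot $h$, for which the following holds with $\mu=2/n$. A procedure that returns a $(1/200,\mu)$-SRRA with probability $2/3$ needs at least $N/4$ queries in each of these cases:

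(a) It must succeed for every labeling.

(b) It chooses its queries before seeing any label, and must succeed whenever $\operatorname{err}(h)\le\mu$.

**Proof.** A hypothesis is a ranking together with arbitrary marks on the pairs containing its first item. A label gives the order of the pair and whether it is marked. A loose pair is either consecutive in $S$ or contains the first item of $S$, so $\sigma\le2$.

Let $h$ be the unmarked natural order. Call the pairs $\{u,v\}$ with $v>u$ *row $u$*. Consider the hypotheses that move $u$ to the front and mark an arbitrary subset of row $u$. All lie within distance $(n-1)/N=\mu$ of $h$.

Suppose $Y$ orders every pair as $h$ does. The errors of these hypotheses then differ only through the number of wrong marks in row $u$. The minimizer of the SRRA among them therefore has at most $(n-1)/50$ wrong marks in that row.

For (a), mark all pairs independently with probability $1/2$. For (b), run a separate experiment for each $u$, with random marks in row $u$ only, so that $\operatorname{err}(h)\le\mu$. In (b) the queries have the same distribution in all the experiments.

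In either case, sum the expected number of wrong marks over the rows. The sum is at most $N/25+N/3$. An unqueried mark is wrong with probability $1/2$, so with $T$ queries the sum is at least $(N-T)/2$. Hence $T\ge N/4$. ∎

### 6.2 Noise Can Cost a Polynomial Factor for Ternary Relations

The growth condition in Corollary 12 cannot be dropped.

**Proposition 18.** There is a hereditary ternary family with $Q_{\rm ex}=O(n)$ and $Q_1=\Omega(n^{3/2})$.

**Proof.** A hypothesis colors each item red, blue or green. It may distinguish a red item $u$, and if so it may also distinguish a blue item $v$. It marks the all-red triples containing $u$, and the triples $\{u,v,z\}$ with $z$ green. A label gives the colors of the three items and the mark. This family is hereditary.

Without noise, $O(n)$ queries reveal the colors. If there are at least four red items, cover them by $O(n)$ sets of size four and query every triple in each set. This finds $u$, or shows that it is absent. Otherwise there are at most three candidates for $u$, and at most one all-red triple, which we query. Finally, fix a green item $z$ if there is one, and query $\{u,v,z\}$ for each candidate $u$ and each blue $v$. All labels are now determined.

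For the lower bound, fix a coloring with $\lfloor\sqrt n/2\rfloor$ red items, $\lfloor n/4\rfloor$ blue items, and at least $n/2$ green items. For red $u$ and blue $v$, let $Y_{u,v}$ mark only the triples $\{u,v,z\}$ with $z$ green. Some hypothesis disagrees with $Y_{u,v}$ on at most $n/8$ triples, so a $2$-approximation disagrees with it on at most $n/4$.

Distinct labelings $Y_{u,v}$ differ on at least $n$ triples. A successful output therefore determines $(u,v)$. Each triple is marked in at most one of these labelings, so a deterministic learner with $T$ queries succeeds for at most $T+1$ of them. There are $\Omega(n^{3/2})$ labelings, and averaging gives the same bound for randomized learners. ∎

## 7. Conclusions and Future Work

The product of disagreement coefficient and dimension is a crude bound on an entropy integral, and an adaptive sampler attains the integral. For relations, the integral is controlled by the number of loose tuples, which is also a lower bound for noiseless learning. This determines the growth of the agnostic query complexity for hereditary classes of binary relations, up to logarithms and the dependence on $\varepsilon$.

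Three questions remain. First, for $k\ge3$ we have no characterization below $n^{k-1}$ queries, and Proposition 18 shows that noiseless complexity cannot supply one. Second, for hereditary binary families closed under renaming, we do not know whether $s(n)$ can grow with an exponent strictly between $1$ and $2$. Third, it remains to find the classes for which these label bounds can be reached in polynomial time. Partial orders of bounded width are a natural first case.
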